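# Near-Optimality of Inter-Subnet Belief Updating among All Arithmetic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A subnet of a Multiply Sectioned Bayesian Network repeatedly absorbs and reports belief through its linkages. Existing optimality results for this task compare propagation schedules or choices of precomputed tables. We ask how much computation it needs when every exact arithmetic program is allowed and preprocessing is free.

Consider any junction tree with positive tables, whose variables have state counts that are powers of one prime. Let $w$ be the logarithm of the size of its largest table. We define a version of `UpdateBelief` that merges cliques off-line and propagates in the merged tree. For every interface, and for almost every distribution that the junction tree can represent, its cost is within a factor $O(w^5)$ of the cost of the best program. The factor does not depend on the number of cliques.

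The main step is a structural theorem. Under the same condition on state counts, the dimension of a decomposable model with hidden variables equals, within a factor $O(w^4)$, the smallest total table size obtainable by summing out hidden variables.

## 1 Introduction

A multiply sectioned Bayesian network (MSBN) divides a domain into subnets, each compiled into a junction tree (JT). Adjacent subnets exchange belief through small sets of shared variables, called linkages. Whenever attention shifts, every subnet on the way absorbs belief on one side and reports it on the other. The tables of the subnet are known long in advance, and only the incoming belief is new.

Xiang [19] asked for the least local computation needed to coordinate the absorption. Among schemes that absorb one linkage at a time and pass messages between adjacent cliques, the answer is a minimum weight open tour. Later methods avoided repeated propagation [20] or propagated lazily [21]. These results leave open whether some quite different computation could be much cheaper. It might use subtraction, a change of basis, or an expensive compilation of the subnet.

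Two other lines of work bear on this question.

Kanagal and Deshpande [11] precomputed *shortcut potentials* that replace subtrees of a JT. Ciaperoni et al. [6] selected the best disjoint shortcuts for a workload by dynamic programming. Our upper bound uses the same kind of table. Their optimality is relative to other selections of shortcuts.

Geiger, Heckerman and Meek [9] defined the *effective dimension* of a network with hidden variables as the rank of a Jacobian. The rank can be evaluated for a given network. Structural descriptions are known for special families, such as binary trees [18] and certain mixtures of decomposable models [1]. Zhang and Kočka [22] reduced general tree models to latent class models. We know of no earlier description, even an approximate one, that covers arbitrary JTs with arbitrary hidden variables.

This paper connects the two lines. We prove that the smallest JT obtainable by shortcuts has nearly the same size as the effective dimension. A classical argument turns dimension into a lower bound on computation. Shortcuts are therefore nearly optimal among *all* exact arithmetic programs, for every JT and every interface. No complexity conjecture is used. The result assumes state counts that are powers of one prime, and the lower bound holds for almost all values of the clique tables.

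Section 2 states the problem. Section 3 bounds its cost from below by a dimension, and Section 4 defines the new operation. Section 5 estimates the dimension of a chain of cliques. Section 6 extends the estimate to all JTs and derives the optimality result. Section 7 compares the versions of `UpdateBelief`.

## 2 Overview of Junction Trees and Their Interfaces

Let $T$ be a JT of a chordal graph $G$ on a set $V$ of $n$ nodes. Each node has $q$ states, where $q$ is a prime power. We identify the states with the field $\mathbb F=\mathbb F_q$. A variable with $q^a$ states is treated as $a$ nodes that always occur together. The largest clique has $w$ nodes, so the largest table has $q^w$ entries. All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Each clique $C$ carries a positive table $\theta_C$, and the belief of $T$ is $P\propto\prod_C\theta_C$. We call $P$ *generic* if it arises from tables whose entries are algebraically independent over $\mathbb Q$. This excludes a set of tables of measure zero.

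The nodes shared with an adjacent subnet form a *d-sepset*. Its *linkage tree* is obtained from $T$ by repeatedly summing out other nodes that occur in a single clique, and deleting cliques contained in a neighbor [19]. The clusters of this tree are the *linkages*.

We use the word *port* for any complete set of $G$ at which the subnet receives or reports belief. Ports include the linkages and any node that is observed or queried locally. Let the ports be $L_1,\ldots,L_m$, with $m\ge1$, and put

$$I=\bigcup_j L_j,\qquad \Lambda=\sum_j q^{|L_j|}.$$

Nodes outside $I$ are *hidden*.

**Problem Statement 1** *The JT, its tables and its ports are fixed. Given a positive table $\phi_j$ on each port $L_j$, compute the marginal on each port of the distribution proportional to $P\prod_j\phi_j$.*

A *program* is a finite computation tree that uses $+,-,\times,\div$, comparisons and real constants. Both its shape and its constants may depend on $\theta$ in any way. Its *cost* is the largest number of arithmetic operations on a computation path, plus $\Lambda$ for input and output.

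**Definition 2 (merged tree)** *Let $S\subseteq V\setminus I$. Contract every link of $T$ whose sepset meets $S$, and delete the nodes of $S$. The result is a JT, possibly with redundant clusters, of a chordal graph denoted $G/S$.*

*The* **size** *$\|G\|$ of a chordal graph is the number of vectors in $\mathbb F^V$ whose support is complete. Let $\tau$ be the minimum of $\|G/S\|$ over those $S\subseteq V\setminus I$ for which every clique of $G/S$ has at most $2w$ nodes.*

Two nodes are adjacent in $G/S$ exactly when $G$ joins them by a path whose interior lies in $S$. The clusters that contain a given complete set form a subtree, so every JT of $G$ satisfies

$$\|G\|=\sum_{\text{clusters }C}q^{|C|}-\sum_{\text{sepsets }Z}q^{|Z|}.\tag{1}$$

When no cluster is redundant, the total table size therefore lies between $\|G\|$ and $2\|G\|$.

**Definition 3 (dimension)** *Let $\Phi_\theta$ be the marginal on $I$ of the unnormalized product $\prod_C\theta_C$. The* **dimension** *$D$ is the maximum rank, over all real $\theta$, of the Jacobian of $\theta\mapsto\Phi_\theta$.*

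Thus $D-1$ is the effective dimension of [9]. The maximum rank of a polynomial map is attained almost everywhere. It cannot increase when we specialize tables or apply a linear map to the output.

For positive $\theta$, the function $\log\Phi_\theta$ is a sum of functions on the cliques of $G/S$. Such sums form a linear space of dimension $\|G/S\|$. Hence

$$D\le\|G/S\|\quad\text{for every }S\subseteq V\setminus I.\tag{2}$$

Finally, $\kappa(H)$ denotes the maximum number of node-disjoint paths from a set $H$ to $I$. By Menger's theorem, it is also the least size of a set that meets all paths from $H$ to $I$.

## 3 Insight into the Cost of UpdateBelief

A program for Problem Statement 1 implicitly contains the whole marginal $P(I)$, and each operation can touch only two stored numbers. The next theorem makes this precise. It applies the transcendence degree method of Motzkin and Belaga [12, 3]; see also [4, Chapter 5].

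**Theorem 4** *If $P$ is generic, a program for Problem Statement 1 that performs at most $t$ arithmetic operations satisfies $2t+\Lambda\ge D-1$.*

Proof: Some computation path is followed on a Zariski dense set of inputs. At most $2t+\Lambda$ constants occur on this path as arithmetic operands or as outputs. Let $\mathbb K$ be the field they generate over $\mathbb Q$. The true outputs are rational functions of the $\phi_j$. They agree on a dense set with the outputs of the path, so they belong to $\mathbb K(\phi)$.

Each true output can be written with the denominator $\sum_xP(x)\prod_j\phi_j(x)$. Write it in lowest terms over $\mathbb K$. It remains in lowest terms over $\mathbb R$, so its reduced denominator divides this sum. Consequently its value lies in $\mathbb K$ at every rational input where the sum is nonzero.

Take for the $\phi_j$ the zero-one tables that fix a configuration $x_W$ of some $W\subseteq I$. It follows that $P(x_v\mid x_W)\in\mathbb K$ for every $v\in I$. By the chain rule, $\mathbb K$ contains every entry of $P(I)$.

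By the Jacobian criterion, the entries of $\Phi_\theta$ have transcendence degree $D$. Normalization lowers this by at most one. Hence $\mathbb K$ needs at least $D-1$ generators. □

The difficulty is to determine $D$. Consider the cliques $\{i,\ldots,i+k\}$ for $i=1,\ldots,M$, where $M>k$. Let the first $k$ nodes and the last $k$ nodes be the two ports. Propagation costs about $Mq^{k+1}$, and one precomputed table on $I$ costs about $q^{2k}$.

Varying a single clique shows only that $D\ge q^{k+1}$. To prove that the better of the two methods is nearly optimal, we must show that exponentially many cliques contribute nearly independent parameters, although all of them are seen through the same two ports. Section 5 does this.

## 4 Efficiency Improvement of UpdateBelief

We first find a best merged tree. In the algorithm below, $W$ stands for $S\cap C$, and $h$ counts the surviving nodes of the unfinished cluster that contains $C$. The value $f(C,W,h)$ is the least contribution to (1) of the finished clusters and uncontracted links below $C$.

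**Algorithm 5**

*Input: The JT $T$, rooted arbitrarily, and the set $I$.*

*Output: The value $\tau$ and a set $S$ attaining it.*

*begin*

1. *For every clique $C$ and $W\subseteq C\setminus I$, set $f(C,W,|C\setminus W|):=0$. Set all other values to $\infty$.*
2. *Working from the leaves, combine each clique $C$ with its children, one at a time. For a child $C'$ with sepset $Z$, combine all states $(W,h)$ and $(W',h')$ with $W\cap Z=W'\cap Z$.*
   - *If $W\cap Z\ne\emptyset$, add $f(C',W',h')$ to the value and $h'-|Z\setminus W|$ to $h$.*
   - *Otherwise, add $f(C',W',h')+q^{h'}-q^{|Z|}$ to the value.*

   *Replace the table of $C$ by the least value obtained for each state with $h\le2w$.*
3. *Return the minimum of $f(C,W,h)+q^h$ at the root, and recover $S$ by backtracking.*

*end*

The algorithm is correct by (1) and the running intersection property, since two unfinished clusters joined through $Z$ share exactly the surviving nodes $Z\setminus W$. If the child's table is first minimized for each value of $(W'\cap Z,h')$, the algorithm takes $O(nw^22^w)$ steps.

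The table of a merged cluster is the product of its old tables, summed over its nodes in $S$. One collect pass for each configuration of the surviving nodes computes all these tables in $O(nq^{3w})$ operations. This is done once, off-line, and redundant clusters are then absorbed into their neighbors.

**Operation 6 (UpdateBelief4)** *Attach each table $\phi_j$ to a clique of the merged tree that contains $L_j$. Compute $F=\sum_{x_I}\Phi_\theta\prod_j\phi_j$ by a collect pass. Compute all derivatives $\partial F/\partial\phi_j(y)$ by a reverse pass. Return the values $\phi_j(y)\,F^{-1}\,\partial F/\partial\phi_j(y)$.*

**Theorem 7** `UpdateBelief4` *solves Problem Statement 1 at cost $O(w(\tau+\Lambda))$.*

Proof: The returned values are the required marginals because $F$ is linear in each $\phi_j$.

Many tables may arrive at one clique. We multiply them as in [14]. A positive table $f$ on a set $W$ has a unique expression $f(x)=\prod_y\hat f(y)$, where $y$ ranges over the distinct vectors obtained from $x$ by setting coordinates to zero. Conversion in either direction takes at most $|W|q^{|W|}$ operations, one coordinate at a time. The transform of a product is the entrywise product of the transforms, with missing entries equal to one. Tables on subsets $W_i$ of a clique $C$ can thus be multiplied in $O(w(q^{|C|}+\sum_iq^{|W_i|}))$ operations.

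Summing over the merged tree gives $O(w(\tau+\Lambda))$ operations for $F$. By the theorem of Baur and Strassen [2], all first derivatives of $F$ cost only a constant factor more. □

## 5 The Dimension of a Chain

We now study the case in which the cliques lie along a path and only its two ends are visible.

**Definition 8 (chain)** *A* **chain** *is a sequence $Z_0,\ldots,Z_N$ of sets of at most $w$ nodes. Consecutive sets differ in exactly one node, and each node is present during an interval of times.*

*Its dimension $\delta$ is the maximum rank of the Jacobian of the map from tables $\theta_t$ on the $Z_t$ to the marginal of their product on $Z_0\cup Z_N$.*

*The* **price** *of an interval $[a,c]$ is $q^{|Z_a\cup Z_c|}$. Weights $\mu_t\ge0$ are* **admissible** *if the total weight $\mu[a,c]$ of every interval is at most its price.*

The price is the size of the shortcut that replaces the interval. Interval matrices are totally unimodular [17]. By linear programming duality, the least total price of intervals covering all times equals the greatest total admissible weight. Our task is to bound that weight in terms of $\delta$.

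Call $t$ a *peak* if no adjacent set is larger than $Z_t$.

**Lemma 9** *A chain with admissible weights can be replaced by one with no greater dimension and with admissible weights of at least half the total, such that (a) all sets are distinct, (b) $Z_0$ has the smallest size, and (c) only peaks have positive weight.*

Proof: If $Z_a=Z_c$ with $a<c$, delete the times $a+1,\ldots,c$ and give their weight to $a$. The weights stay admissible. The dimension does not increase, since the deleted tables can be set to one. Repeating this gives (a).

Let $Z_a$ have the smallest size $\ell$. After reversing the chain if necessary, $[a,N]$ carries at least half the weight, and we keep only this part. To compare dimensions, put a token on each node of $Z_a$ and move backward in time. When a node holding a token is about to leave, pass the token to a present node that has none. One exists because every set has at least $\ell$ nodes. Let the tables before $a$ force equality along the tokens' paths. They copy $Z_a$ into $Z_0$, so the marginal of the shorter chain is a linear image of a specialization of the longer one. This gives (b).

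If $Z_t\subset Z_{t+1}$, move the weight of $t$ to $t+1$. Only intervals $[t+1,c]$ gain weight, and each has a price at least that of $[t,c]$. The same argument applies in the other direction. Repeating gives (c). □

Assume (a)–(c) from now on, and put $\ell=|Z_0|$. If $N=0$, the weight is at most $q^\ell=\delta$. So assume $N>0$.

A time $b$ is an *entry* if $Z_b=Z_{b-1}\cup\{v_b\}$ for a new node $v_b$. Every other positive time is an *exit*. All peaks are entries. For an entry $b$, let $\bar b$ be the first later time whose set is smaller than $Z_b$, or $N+1$ if there is none. The *span* of $b$ is $J_b=[b,\bar b-1]$. Any two spans are nested or disjoint. Let $E_t$ be the set of entries whose spans contain $t$. Then $|E_t|=|Z_t|-\ell$.

We shall put a random linear code on the chain. Each entry $b$ receives a *rule*, which is a linear form $\lambda_b$ on $\mathbb F^{Z_b}$ with coefficient $1$ at $v_b$. For an assignment $x$ to all nodes, its *state* $x_t$ is its restriction to $Z_t$, and its *deviation* at $b$ is $\lambda_b(x_b)$. We say that $x$ *deviates* at $b$ if this value is nonzero.

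The initial state and the deviations can be prescribed freely, and they determine $x$ linearly. Taking all deviations to be zero defines a linear map from states at one time to states at a later time. We call it *propagation*.

The rules are chosen in decreasing order of $b$, so that propagation from $b-1$ to $\bar b$ is bijective whenever $\bar b\le N$. Suppose the later rules have this property.

- If $\bar b\le N$, propagation from $b$ to $\bar b-1$ is a composition of these bijections. The kernel of propagation from $b$ to $\bar b$ is therefore a line, spanned by some $d_b$. Choose $\lambda_b$ uniformly among the rules with $\lambda_b(d_b)\neq0$. Such rules exist, and each gives the required bijection.
- If $\bar b=N+1$, choose $\lambda_b$ uniformly among all rules.

**Lemma 10** *Suppose that $x_a\ne0$, that $x$ does not deviate in $(a,c]$, and that no set in this interval is smaller than $Z_a$. Then $x_c\ne0$. In particular, $x_t\ne0$ if the last time up to $t$ at which $x$ deviates belongs to $E_t$.*

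Proof: The passage from $a$ to $c$ decomposes into single entries and complete stretches from some $b-1$ to $\bar b$. Propagation is injective on both. For the second statement, note that a state is nonzero at any time when $x$ deviates. □

Let $\sigma_b$ be the final state of the assignment that starts at zero, has deviation $1$ at $b$, and does not deviate elsewhere. Put

$$U_t=\operatorname{span}\{\sigma_b:b\in E_t\}.$$

The next lemma reduces the rank of the Jacobian to a count of vectors. Passing to leading terms follows the tropical method of Draisma [8]. Codes have been used to bound the dimensions of other models in [5, 7].

**Lemma 11** *For every choice of rules as above, $\delta\ge q^\ell\,\bigl|\bigcup_tU_t\bigr|$.*

Proof: At an entry $b$, let $\theta_b$ equal $\varepsilon^{2^b}$ where $\lambda_b\ne0$, and $1$ elsewhere. Set the other tables to one. An assignment $x$ then has value $\varepsilon^{\gamma(x)}$, where $\gamma(x)$ is the sum of $2^b$ over the times at which it deviates.

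Suppose that $x$ deviates only within $E_t$. We claim that it uniquely minimizes $\gamma$ among the assignments with state $x_t$ at time $t$. Let $x'$ be another such assignment. The difference $x'-x$ is nonzero, but its state at $t$ is zero. By Lemma 10 it deviates somewhere, and the last time $b$ at which it does so is not in $E_t$. Thus $x'$ deviates at $b$, $x$ does not, and their later deviations agree. Since $2^b>\sum_{c<b}2^c$, the claim follows.

As $\varepsilon\to0$, the Jacobian column of the table entry $\theta_t(x_t)$, suitably rescaled, therefore tends to the unit vector indexed by $(x_0,x_N)$. Here $x_0$ is arbitrary, and $x_N$ is the propagated image of $x_0$ plus an arbitrary member of $U_t$. Columns with distinct limits are independent for small $\varepsilon$. □

It remains to show that the spaces $U_t$ overlap little. An overlap comes from an assignment whose state leaves zero and later returns to it. We say that $\xi$ has the *run* $(c,s)$ if $\xi_{c-1}=0$, $\xi_s=0$, and $\xi_t\ne0$ for $c\le t<s$.

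Call $s>b$ a *low after $b$* if $Z_s$ is smaller than each of $Z_b,\ldots,Z_{s-1}$. There are at most $w$ lows after $b$, and the first, if there is one, is $\bar b$. Suppose that $\xi_b\ne0$ and that $\xi$ does not deviate after $b$. By Lemma 10, its first return to zero can occur only at a low after $b$. This is why the length of the chain will not enter our bounds.

**Lemma 12** *Let $b\le b'$ be entries and let $E=E_b\cup E_{b'}$. Let $\xi$ start at zero, have independent uniform deviations at the members of $E$, and not deviate elsewhere. If $c\in E_b$ and $s$ is a low after $b'$, then*

$$\Pr[\xi\text{ has the run }(c,s)]\le(1-1/q)\,q^{\ell-|Z_{c-1}\cup Z_s|}.$$

*The probability is over both the rules and the deviations.*

Proof: The members of $E$ before $c$ form $E_{c-1}$. By Lemma 10, $\xi_{c-1}=0$ exactly when all their deviations vanish. This has probability $q^{\ell-|Z_{c-1}|}$, independently of the rules and of the other deviations.

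For $c-1\le t<s$, start from a state $z$ at time $t$. Let $g_t(z)$ be the probability, given the rules, that the state is nonzero throughout $[\max(t,c),s-1]$ and is zero at $s$. It depends only on the rules after $t$. Let $W_t$ be the space of states at time $t$ that vanish on $Z_{c-1}\cap Z_t$. Let $h_t$ be the expectation, over the rules, of the average of $g_t$ on $W_t$.

We show that $h_{t-1}\le h_t$ for $c\le t<s$. If $t$ is an exit or a member of $E$, a uniform state in $W_{t-1}$ becomes a uniform state in $W_t$, and the inequality follows.

Now let $t$ be an entry outside $E$. Its span contains no member of $E$, since otherwise it would contain $b$ or $b'$. Also $\bar t<s$. For $t<b'$ this holds because $t\notin E_{b'}$, and for $t>b'$ it holds because $|Z_s|<|Z_{t-1}|$.

Fix the later rules. Write $d=d_t$, and let $u\in W_t$ be the unit vector at $v_t$. Multiples of $d$ become zero by time $\bar t$, so $g_t$ vanishes on them. If $u$ and $d$ are independent and $\alpha\ne0$, the states $\alpha u+\beta d$ stay nonzero during $J_t$ and coincide at $\bar t$. Hence $g_t(\alpha u+\beta d)$ does not depend on $\beta$. We claim that

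$$\sum_{z\in W_t}g_t(z)\Pr[\lambda_t(z)=0]\le\frac1q\sum_{z\in W_t}g_t(z).\tag{3}$$

For $z$ outside $\operatorname{span}\{u,d\}$, the probability is exactly $1/q$. If $W_t$ meets this span only in the multiples of $u$, the remaining terms on the left vanish. Otherwise the span is a plane contained in $W_t$. For each $\alpha\ne0$, exactly one of the $q$ states $\alpha u+\beta d$ then lies in the kernel of $\lambda_t$, and all $q$ have the same value of $g_t$. This proves (3).

Propagation maps $W_{t-1}$ bijectively onto $W_t\cap\ker\lambda_t$, and $|W_t|=q|W_{t-1}|$. So (3) gives $h_{t-1}\le h_t$.

Finally, $g_{s-1}$ is the indicator of the nonzero states supported on the node that exits at $s$. Either $W_{s-1}$ contains none of these, or it contains $q-1$ of them among its $q^{|Z_s\setminus Z_{c-1}|+1}$ states. Since $W_{c-1}=\{0\}$,

$$\mathbb E\,g_{c-1}(0)=h_{c-1}\le h_{s-1}\le(1-1/q)\,q^{-|Z_s\setminus Z_{c-1}|}.$$

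Multiplying by $q^{\ell-|Z_{c-1}|}$ completes the proof. □

**Theorem 13** *The times of any chain can be covered by intervals of total price $O(w^3\delta)$.*

Proof: By duality and Lemma 9, it suffices to bound the total admissible weight under (a)–(c). Put $p=4w^2$, and put $m_b=|Z_{b-1}|$ for each entry $b$.

*Assigning the weight.* Let $J_b^+$ be the smallest span that properly contains $J_b$, or $[0,N]$ if there is none. Call $b$ *safe* if each of the two intervals

$$J_b^+\cap[0,\bar b-1]\quad\text{and}\quad J_b^+\cap[b,N]\tag{4}$$

has weight at least $pq^{m_b}$. Assign each peak $t$ to the latest safe member of $E_t$, if there is one. Let $\nu_b$ be the weight assigned to $b$, and let $\nu=\sum_b\nu_b$. We claim that

$$\nu_b\le2pq^{m_b+1}.\tag{5}$$

If $b$ is a peak, its span is $\{b\}$, and (5) follows from admissibility. Otherwise every peak assigned to $b$ lies in a maximal proper subspan of $J_b$ whose entry is unsafe. The subspans that fail the first condition in (4) have total weight below $pq^{m_b+1}$, as the last of them shows. Those that fail the second condition obey the same bound, as the first of them shows. This proves (5).

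The same argument for the outermost spans bounds the unassigned weight by $2pq^\ell$. By Lemma 11, this is at most $2p\delta$.

*Independence at a safe entry.* Call a safe entry $b$ *good* if the vectors $\sigma_c$, $c\in E_b$, are linearly independent. A dependence gives at least $q-1$ nonzero choices of deviations on $E_b$ with final state zero. Each has a run $(c,s)$ with $c\in E_b$ and $s$ a low after $b$. There are $q^{m_b+1-\ell}$ choices of deviations in all. Lemma 12, with $b'=b$, gives

$$\Pr[b\text{ is not good}]\le\sum_{c,s}q^{m_b-|Z_{c-1}\cup Z_s|}.$$

The sum has at most $w^2$ terms. The term $(b,\bar b)$, if present, is at most $1/2$, because $Z_{b-1}$ and $Z_{\bar b}$ are distinct sets of size $m_b$. For every other term, $[c-1,s]$ contains one of the intervals (4), so admissibility bounds the term by $1/p$. Thus $b$ is good with probability at least $1/4$.

*Overlaps.* For good $b$, let $\Gamma_b=U_b\setminus U_{b-1}$. This set has $(q-1)q^{m_b-\ell}$ members. Define a function on final states by

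$$f=\sum_{b\text{ good}}\frac{\nu_b}{|\Gamma_b|}\,\mathbf 1_{\Gamma_b}.$$

Then $\mathbb E\sum_zf(z)\ge\nu/4$. We bound $\mathbb E\sum_zf(z)^2$ by expanding it over pairs $b,b'$.

By (5), the pairs with $b=b'$ contribute at most $4pq^\ell\nu$. If $J_b$ properly contains $J_{b'}$, then $\Gamma_b\subseteq U_{b'-1}$, and the pair contributes nothing.

Suppose that $b<b'$ are good and have disjoint spans. Take $\xi$ as in Lemma 12. Given the rules, the ratio $|\Gamma_b\cap\Gamma_{b'}|/(|\Gamma_b||\Gamma_{b'}|)$ is the probability that $\xi_N=0$, conditional on $\xi$ deviating at both $b$ and $b'$. The conditioning event has probability $(1-1/q)^2$.

Under this condition, $\xi_t\ne0$ for every $t\in[b,b']$. Indeed, if $\xi$ deviates in $(b,t]$, the last such time belongs to $E_t$, and Lemma 10 applies. If it does not, then $\xi_t=0$ would give a dependence among the $\sigma_c$ with $c\in E_b$.

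Hence $\xi_N=0$ requires a run $(c,s)$ with $c\in E_b$ and $s$ a low after $b'$. The interval $[c-1,s]$ then contains both spans. For peaks $t\in J_b$ and $t'\in J_{b'}$, let $\pi(t,t')$ be the least of $1,q,\ldots,q^{2w}$ that is at least $\mu[t,t']$. The price of $[c-1,s]$ is at least $\pi(t,t')$. By Lemma 12, the expected ratio, counted as zero unless both entries are good, is at most

$$2w^2q^\ell/\pi(t,t').$$

For fixed $t$, the times $t'>t$ with $\pi(t,t')=q^k$ have total weight at most $q^k$. Therefore $\sum_{t'>t}\mu_{t'}/\pi(t,t')\le2w+1$. Writing each $\nu_b$ as the sum of the weights of its peaks, we obtain

$$\mathbb E\sum_zf(z)^2\le\bigl(4p+4w^2(2w+1)\bigr)q^\ell\nu\le28w^3q^\ell\nu.$$

By Lemma 11, the support of $f$ always has at most $\delta q^{-\ell}$ members. The Cauchy–Schwarz inequality now gives $(\nu/4)^2\le28w^3\nu\delta$. Thus $\nu\le448w^3\delta$, and adding the unassigned weight finishes the proof. □

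Growth of dimension with the length of a circuit is also the basis of the lower bounds for random quantum circuits in [10]. For our purpose, growth by one for each block of gates would not suffice. The rate must match the table sizes, and these may vary arbitrarily along the chain.

## 6 Near-Optimality of UpdateBelief4

We extend Theorem 13 to an arbitrary JT. We cut $G$ into chains, show that their dimensions nearly add, and combine their covers into one merged tree.

Order $V$ so that the earlier neighbors $\mathrm{pa}(v)$ of each node form a complete set. Put $K_v=\mathrm{pa}(v)\cup\{v\}$. Every clique of $G$ is one of the sets $K_v$.

In the *elimination forest*, the parent of $v$ is the last member of $\mathrm{pa}(v)$. The terms ancestor, descendant and leaf refer to this forest, and a node counts as its own ancestor and descendant. Let $\Delta(v)$ be the set of descendants of $v$. We use two standard facts. If $u$ is the parent of $v$, then $\mathrm{pa}(v)\subseteq K_u$. All neighbors of $\Delta(v)$ outside it belong to $\mathrm{pa}(v)$.

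A hidden leaf lies in only one clique. Deleting it cannot increase $D$, and every merged graph of the smaller graph is also a merged graph of $G$. In bounding $\tau$ by $D$, we may therefore assume that all leaves belong to $I$.

Partition the forest into *segments*. A segment $R=(v_1,\ldots,v_r)$ is a maximal downward path in which every node except possibly the last is hidden and has exactly one child. Put

$$A=\mathrm{pa}(v_1),\qquad B=K_{v_r},\qquad X=A\cup R.$$

A node of $X\setminus(A\cup B)$ is hidden and has no neighbor outside $X$. The sequence

$$A,\ K_{v_1},\ \ldots,\ \mathrm{pa}(v_2),\ K_{v_2},\ \ldots,\ K_{v_r}=B,\tag{6}$$

with nodes deleted one at a time, is a chain. Its ends need not be fully visible from $I$, so we adjust them.

A *channel* of $R$ is a path from $X$ to $I$ that meets $X$ only in its first node. It may consist of a single node. Every channel starts in $A\cup B$. The starting sets of families of disjoint channels are the independent sets of a matroid, a gammoid [15, 13]. Write $\mathrm{rk}$ for its rank function. Then $\mathrm{rk}(X)=\kappa(X)\le2w$.

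After its first node, a channel from $B\setminus A$ stays within $\Delta(v_r)$. A channel from $A\setminus B$ avoids $\Delta(v_r)$. So the union of an independent subset of $A\setminus B$ and one of $B\setminus A$ is independent.

Choose a basis of $A\setminus B$ greedily, in the order of exit in (6). Choose a basis of $B\setminus A$ greedily, in the reverse order of entry. Extend their union to a basis $Y$ of the matroid. Note that $v_r\in Y$, since $v_r$ has a descendant in $I$.

The *chain of $R$* starts at $Y\cap A$, grows to $A$, follows (6), and shrinks to $Y\cap B$. We call its three parts the prefix, the middle and the suffix. Its two ends have union $Y$. Let $\delta_R$ be its dimension.

**Lemma 14** *For every interval $[a,c]$ of the chain of $R$, the set $H=Z_a\cup\cdots\cup Z_c$ satisfies $\kappa(H)\le|Z_a\cup Z_c|$.*

Proof: If both times lie in the prefix, or both in the suffix, then $H=Z_a\cup Z_c$. If $a$ lies in the prefix and $c$ in the suffix, then $Y\subseteq Z_a\cup Z_c$ and $\kappa(H)\le|Y|$. If both lie in the middle, every node of $H\setminus(Z_a\cup Z_c)$ is hidden and has all its neighbors in $H$. So $Z_a\cup Z_c$ separates $H$ from $I$.

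For a middle time $t$, let $Q_t$ consist of the nodes that enter after $t$ and the proper descendants of $v_r$. All neighbors of $Q_t$ outside it lie in $Z_t$.

Let $a$ lie in the prefix and $c$ in the middle. A path from $H$ to $I$ that avoids $Z_c$ never enters $Q_c$. It therefore ends with a channel from $A\setminus Z_c$. By the greedy choice of $Y$,

$$\kappa(H)\le|Z_c|+\mathrm{rk}(A\setminus Z_c)=|Z_c|+|(Y\cap A)\setminus Z_c|\le|Z_a\cup Z_c|.$$

Let $a$ lie in the middle and $c$ in the suffix. A path from $H$ to $I$ that avoids $Z_a$ stays in $Q_a$, so it ends with a channel from $B\setminus Z_a$. The same calculation applies. □

Different segments may be seen through the same nodes of $I$. The next lemma selects segments whose effects can be separated. Its rerouting step is in the spirit of Pym's theorem on linking paths [16].

**Lemma 15** *One can retain some segments, and choose for each retained $R$ disjoint channels from its set $Y$ to a set $I_R\subseteq I$, so that the following hold.*

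1. *The sum of $\delta_R$ over the retained segments is at least $1/(16w)$ times the sum over all segments.*
2. *If $R'\ne R$ are retained and $R'$ contains an ancestor of a node of $I_R$, then the first node of $R'$ is a proper ancestor of the first node of $R$.*

Proof: Let every hidden node pick one of its children uniformly at random. The picks divide the forest into downward paths, which we call *lanes*. Each lane has exactly one node of $I$, at its bottom. A segment is *leading* if its first node begins a lane. This happens with probability at least $1/2$, because the parent of that node, if there is one, is in $I$ or has several children.

The *depth* of a node is the number of lanes that meet its ancestors. For each segment $R$, choose disjoint channels from $Y$ whose end nodes have the least total depth. Shorten them so that they have no chords.

Say that a leading segment with first node $y$ *obstructs* $R$ if $\Delta(y)$ meets $I_R$ and $y$ is not an ancestor of $v_r$. In that case $\Delta(y)\cap X=\emptyset$. We claim that the lane of $y$ ends in $I_R$.

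Suppose that it does not. Every member of $I_R\cap\Delta(y)$ then has greater depth than the end of this lane. A chordless channel that enters $\Delta(y)$ cannot leave it, because $\mathrm{pa}(y)$ is complete.

- If some channel meets the lane, take the lowest node of the lane used by any channel. Continue that channel from there down the lane.
- If no channel meets the lane, take a channel that ends in $\Delta(y)$. Divert it from its first node in $\mathrm{pa}(y)$ to $y$, and then down the lane.

Either change keeps the channels disjoint and lowers the total depth, a contradiction.

Distinct leading segments have distinct lanes. By the claim, at most $|I_R|\le2w$ segments obstruct $R$.

Mark each leading segment independently with probability $1/(4w)$. Retain the marked segments that have no marked obstructor. Then statement 2 holds. Each segment is retained with probability at least $\frac12\cdot\frac1{4w}\cdot\frac12$. The numbers $\delta_R$ do not depend on the random choices, so some outcome satisfies statement 1. □

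**Lemma 16** *The sum of $\delta_R$ over all segments is at most $48wD$.*

Proof: Use the parametrization $P=\prod_vP(v\mid\mathrm{pa}(v))$. For retained $R$, let $\rho_R$ be the maximum rank of the Jacobian of $P(I_R)$ with respect to the conditional tables of the nodes in $R$.

The marginal $P(I_R)$ depends only on the conditional tables of ancestors of $I_R$. By Lemma 15, the Jacobian of all these marginals with respect to the retained segments is block triangular. At almost every point, all diagonal blocks attain their maximum ranks. Hence $\sum\rho_R\le D$, and it suffices to prove $\delta_R\le3\rho_R$.

Let $k$ be the maximum number of disjoint paths from $K_{v_1}$ to $I_R$. We give two lower bounds on $\rho_R$.

For a set $C$, let $\mathcal U(C)$ be the space of marginals on $I_R$ of the functions $f(x_C)P(x)$. Write a positive $P$ as a normalized product of tables $\theta_v$ on the sets $K_v$. Then $\sum_{v\in R}\mathcal U(K_v)$ is the column space of the Jacobian of the unnormalized marginal with respect to the $\theta_v$, $v\in R$.

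Every edge of a channel lies in some $K_v$ with $v\notin R$. Specializing these other tables to force equality along the channels recovers the chain of $R$. Maximum rank is attained almost everywhere, so for some positive $P$,

$$\dim\sum_{v\in R}\mathcal U(K_v)\ge\delta_R.$$

Let $\mathcal U^0(v)$ be the image in $\mathcal U(K_v)$ of the functions $f$ with conditional mean zero given $\mathrm{pa}(v)$. It is the column space belonging to the conditional table of $v$. We have $\mathcal U(K_v)=\mathcal U(\mathrm{pa}(v))+\mathcal U^0(v)$ and $\mathrm{pa}(v_{j+1})\subseteq K_{v_j}$. Thus

$$\sum_{v\in R}\mathcal U(K_v)=\mathcal U(A)+\sum_{v\in R}\mathcal U^0(v).$$

Some set $C$ of $k$ nodes separates $K_{v_1}$ from $I_R$. Conditional independence gives $\mathcal U(A)\subseteq\mathcal U(C)$. Therefore

$$\rho_R\ge\delta_R-q^k.\tag{7}$$

Next, the channel from $v_r$ ends in $\Delta(v_1)$. So some path from $v_1$ to $I_R$ meets $K_{v_1}$ only in $v_1$. By the gammoid property, there are $k$ disjoint paths from $K_{v_1}$ to $I_R$, each meeting $K_{v_1}$ only in its first node, one of which starts at $v_1$.

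Now let $P$ be uniform on the assignments that are constant along each of these paths. This distribution factorizes over $G$, and its marginal on $K_{v_1}$ is uniform. Perturb the conditional table of $v_1$ by a function of the $k$ starting nodes that sums to zero over $v_1$. The same function, up to a constant factor, appears in the marginal on the $k$ end nodes. Hence

$$\rho_R\ge(q-1)q^{k-1}\ge q^k/2.\tag{8}$$

Together, (7) and (8) give $\delta_R\le3\rho_R$. □

The covers of different segments may call for overlapping shortcuts. A standard uncrossing argument makes them compatible.

**Lemma 17** *Suppose that every clique of $G$ lies in one of the sets $H_1,H_2,\ldots$. Then there is $S\subseteq V\setminus I$ such that $\|G/S\|\le\sum_iq^{\kappa(H_i)}$ and every clique of $G/S$ has at most $\max_i\kappa(H_i)$ nodes.*

Proof: For a family $\mathcal A$ of cliques, let $\partial\mathcal A$ be the set of its nodes that belong to $I$ or to a clique outside $\mathcal A$.

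Let $C_i$ be a minimum separator of $H_i$ from $I$. Let $S_i$ be the union of the components of $G-C_i$ that meet $H_i$, and let $\mathcal A_i$ be the family of cliques contained in $S_i\cup C_i$. These families cover all cliques. The set $S_i$ is hidden, and every clique that meets it belongs to $\mathcal A_i$. Hence $\partial\mathcal A_i\subseteq C_i$.

For any two families,

$$|\partial(\mathcal A\setminus\mathcal B)|+|\partial(\mathcal B\setminus\mathcal A)|\le|\partial\mathcal A|+|\partial\mathcal B|.$$

Indeed, a node counted once on the left lies in at least one boundary on the right, and a node counted twice lies in both. So the common cliques of two families can be removed from one of them without increasing the size of its boundary. Repeating this, we may assume that the $\mathcal A_i$ partition the cliques and that $|\partial\mathcal A_i|\le\kappa(H_i)$.

Put $S=V\setminus\bigcup_i\partial\mathcal A_i$. A node of $S$ is hidden, and all its cliques lie in one family. Each merged cluster is therefore formed within one $\mathcal A_i$, and its surviving nodes lie in $\partial\mathcal A_i$. Every complete set of $G/S$ is thus contained in some $\partial\mathcal A_i$, which proves both bounds. □

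We can now state the structural result.

**Theorem 18** *There is an absolute constant $c_0$ with the following property. For every prime power $q$, every chordal graph $G$ with $q$-state nodes and cliques of at most $w$ nodes, and every $I\subseteq V$,*

$$D\le\tau\le c_0w^4D.$$

Proof: The first inequality is (2). For the second, cover the chain of each segment as in Theorem 13. Replace each interval $[a,c]$ by the set $Z_a\cup\cdots\cup Z_c$. Every $K_v$ lies in one of the resulting sets $H_i$. By Lemma 14, $\kappa(H_i)\le2w$. Lemmas 14 and 16 give

$$\sum_iq^{\kappa(H_i)}\le O(w^3)\sum_R\delta_R\le O(w^4)\,D.$$

Lemma 17 completes the proof. □

**Corollary 19** *Let the nodes have $q$ states, with $q$ a prime power. For every JT, every set of ports and every generic $P$, any program for Problem Statement 1 has cost $\Omega(\tau/w^4+\Lambda)$. The cost of* `UpdateBelief4` *is therefore within a factor $O(w^5)$ of the minimum over all programs.*

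Proof: Combine Theorems 4, 7 and 18. □

In Problem Statement 1, every port receives a table. When attention shifts through a subnet, belief arrives on one side only. The same bounds hold for this narrower task.

**Corollary 20** *Keep the assumptions of Corollary 19. Let $I^1$ and $I^2$ be d-sepsets of $T$, each equal to the node set of its linkage tree, and let their linkages be the ports. Let the current belief $P'$ of $T$ be proportional to $P$ times positive tables on the ports.*

*Consider the task of receiving the linkage marginals of a positive belief $Q$ that factorizes over the linkage tree of $I^1$, and reporting the marginals of $P'\,Q(I^1)/P'(I^1)$ on the linkages of $I^2$. It can be performed at cost $O(w(\tau+\Lambda))$, and every program for it has cost $\Omega(\tau/w^4+\Lambda)$.*

Proof: Both $Q(I^1)$ and $P'(I^1)$ are products of linkage marginals divided by sepset marginals. Their ratio can be multiplied into the stored port tables in $O(\Lambda)$ operations. `UpdateBelief4` then gives the upper bound.

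For the lower bound, restrict $Q$ to product distributions. Their linkage marginals are polynomials with rational coefficients in the single-node probabilities. Choose a computation path followed on a Zariski dense set of these parameters, and define $\mathbb K$ as in Theorem 4. The true outputs are polynomials in the parameters, so their coefficients lie in $\mathbb K$. Evaluation at point masses shows that $\mathbb K$ contains the entries of $P'(L\mid x_{I^1})$ for every linkage $L$ of $I^2$.

The conditional distribution $P'(\cdot\mid x_{I^1})$ is a product of nonnegative clique tables. Its marginal on $I^2$ therefore factorizes over the linkage tree of $I^2$, and is the product of its linkage marginals divided by its sepset marginals, with $0/0=0$. Hence $\mathbb K$ contains the entries of $P'(I^2\mid I^1)$.

Adjoin the current linkage marginals on $I^1$ and the stored port tables, at most $2\Lambda$ numbers in all. The enlarged field contains the entries of $P(I)$. A program with at most $t$ arithmetic operations thus satisfies $2t+3\Lambda\ge D-1$, and Theorem 18 applies. □

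## 7 Comparison of Versions of UpdateBelief

The brute force method builds one table on the whole interface. Its cost is independent of the number of cliques but exponential in $|I|$.

`UpdateBelief`, `UpdateBelief2` and `UpdateBelief3` [19] keep the given JT. They differ in the work done between absorptions, and each finishes with a pass over all cliques.

`UpdateBelief4` decides, for each region of the JT, whether to keep its cliques or to replace them by one table. In the example of Section 3, a cluster formed from $j$ consecutive cliques has at least $k+\min(j,k)$ surviving nodes. Hence

$$\tau=\Theta\bigl(\min(Mq^{k+1},\,q^{2k})\bigr).$$

For a long chain, the saving over the earlier versions is unbounded. For a shorter chain with generic tables, no compilation improves on ordinary propagation by more than a polynomial in $k$. The saving requires the ports to be declared in advance, since a node that has been summed out cannot be observed or queried in the merged tree.

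The lower bounds concern exact arithmetic and generic clique tables. Tables with further structure, such as products of much smaller conditional tables, may admit cheaper programs. Lazy propagation [21] exploits such structure.

The finite field is used only in Section 5. Suppose that all nodes have $d$ states, where $d$ is not a prime power, and let $q$ be the largest prime power below $d$. Discarding states cannot increase the dimension, and each term in the cover bound changes by a factor of at most $(d/q)^{2w}$. Theorem 18 and its corollaries therefore hold with this additional factor, which is less than $4^w$.

We have not shown that a factor polynomial in $w$ suffices for arbitrary mixed state counts. Nor do we know whether the factor $w^4$ in Theorem 18 can be replaced by a constant.
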